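# A Short Proof of the Optimal Rates for Multi-Penalty Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-penalty regularization adds further quadratic penalties to kernel least squares and contains manifold regularization as a special case. We give a short proof of Rastogi's theorem on its optimal convergence rates under a general source condition. The proof consists of one application of Bernstein's inequality and one rearrangement of the normal equation. It inverts no empirical operator and introduces no intermediate regularized solution. It covers all the interpolation norms of the original theorem, with a smaller constant and a weaker condition on the sample size. A supplementary argument removes that condition altogether. Two examples show that the originally printed constant cannot hold without the assumptions made in its derivation.

**Keywords:** Learning theory, Multi-penalty regularization, General source condition, Effective dimension, Optimal rates.

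**Mathematics Subject Classification 2010:** 68T05, 68Q32.

## 1 Introduction

Let $\rho$ be a probability measure on $Z=X\times Y$, where $X$ is a compact metric space and $Y\subset[-M,M]$. From an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ we wish to recover the regression function $f_\rho(x)=\int_Y y\,d\rho(y|x)$. Given a reproducing kernel Hilbert space $\mathcal H_K$ and a bounded operator $B$ on it, the two-penalty estimator is

$$f_{\mathbf z,\lambda}:=\underset{f\in\mathcal H_K}{\operatorname{argmin}}\left\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2\right\},\qquad \lambda_1>0,\ \lambda_2\ge0. \tag{1}$$

When $B$ comes from a graph Laplacian, this is the manifold regularization of Belkin et al. [1].

For a single penalty, Smale et al. [2] obtained error bounds by integral operator methods. Caponnetto et al. [3] reached the optimal rates through the effective dimension, and Rastogi et al. [4] extended them to general source conditions. The scheme (1) is the subject of Theorem 2.1 of Rastogi [5]. In the notation recalled below, it states that for suitable $\lambda_1,\lambda_2$ and $0\le s\le\frac12$, with confidence $1-\delta$,

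$$\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K\le C\lambda_1^s\phi(\lambda_1)\log\left(\frac4\delta\right), \tag{2}$$

where $C=14\kappa M+(2+8\kappa)(R+M\|B^*B\|)+6M\sqrt{\beta b/(b-1)}$. The proof in [5] takes the sample to be large, in the sense that

$$\frac{8\kappa^2}{\sqrt m}\log\left(\frac2\delta\right)\le\lambda_1\quad\text{and}\quad m\lambda_1\ge1 \tag{3}$$

(see inequality (16) and the proof of Theorem 2.1 there). It also quotes from [3] the bound $\mathcal N(t)\le\frac{\beta b}{b-1}t^{-1/b}$. This bound is valid for $\beta\ge1$, but Sutherland [6] observed that it fails for small $\beta$.

The argument of [5] uses three intermediate regularized solutions, four concentration inequalities and two Neumann series. The proofs in [4, 7] need only two concentration estimates, but keep the error decomposition and the perturbation of the empirical inverse. Guo et al. [8] obtained multi-penalty rates in expectation from a Neumann expansion and the second order decomposition of Lin et al. [9]. Mourtada et al. [10] gave an elementary analysis of a single penalty by exchangeability. It bounds the expected $\mathscr L^2$-error and does not exploit smoothness beyond $f_\rho\in\mathcal H_K$.

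Here we keep the deterministic operator $L_K+\lambda_1I$ on the left of the normal equation and move everything else to the right, including the second penalty. A single average of rank-one operators then controls all the sampling error, and the resulting inequality is solved by absorbing one term. This proves (2) whenever the assumptions used in [5] hold.

The ingredients have precedents. Expanding a penalized estimator around the population equation goes back at least to Cox et al. [11]. Yang et al. [12] used it to avoid matrix inverses in sup-norm estimates for kernels with bounded eigenfunctions. The noise and covariance parts of Proposition 2.1 are familiar as separate estimates [3, 9], and we merge them by treating the output as one more coordinate, a known device in least squares (see, e.g., [13]). The contribution of this paper is to show that these suffice for the whole theorem.

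### 1.1 Mathematical Preliminaries and Notations

Let $K$ be a Mercer kernel on $X$, $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$.

**Definition 1.1.** Equip $\mathbb R^m$ with the inner product $\frac1m\sum_ic_ic_i'$. The sampling operator and its adjoint are

$$S_{\mathbf x}f=(f(x_i))_{i=1}^m,\qquad S_{\mathbf x}^*\mathbf c=\frac1m\sum_{i=1}^mc_iK_{x_i}.$$

The noise vector is $\boldsymbol\eta:=\mathbf y-S_{\mathbf x}f_\rho$.

**Definition 1.2.** The integral operator on $\mathcal H_K$ is $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$. For $t>0$, the effective dimension is

$$\mathcal N(t):=Tr\left((L_K+tI)^{-1}L_K\right)=\int_X\|(L_K+tI)^{-1/2}K_x\|_K^2\,d\rho_X(x)\le\frac{\kappa^2}{t}.$$

We write $\kappa^2\ge t_1\ge t_2\ge\dots$ for the positive eigenvalues of $L_K$ and $e_n$ for corresponding orthonormal eigenvectors. The quantity $\|L_K^sf\|_K$ is the $\mathcal H_K$-norm for $s=0$ and the $\mathscr L^2_{\rho_X}$-norm $\|f\|_\rho$ for $s=\frac12$.

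**Learning Scheme.** We need two facts about (1). Setting the derivative to zero, and comparing the minimum with the value at $f=0$, gives

$$(S_{\mathbf x}^*S_{\mathbf x}+\lambda_1I+\lambda_2B^*B)f_{\mathbf z,\lambda}=S_{\mathbf x}^*\mathbf y,\qquad\|f_{\mathbf z,\lambda}\|_K\le M\lambda_1^{-1/2}. \tag{4}$$

**Assumption 1. (Source condition)** *We have $f_\rho=\phi(L_K)g$ with $\|g\|_K\le R$, where $\phi$ is continuous and increasing on $[0,\kappa^2]$ and $\phi(0)=0$.*

**Assumption 2. (Polynomial decay condition)** *There are $\alpha,\beta>0$ and $b>1$ with $\alpha n^{-b}\le t_n\le\beta n^{-b}$ for all $n$.*

The measures satisfying both assumptions form the class $\mathcal P_{\phi,b}$. For them,

$$\mathcal N(t)\le\int_0^\infty\min\left\{1,\frac{\beta}{tu^b}\right\}du=Dt^{-1/b},\qquad D:=\frac{\beta^{1/b}b}{b-1}. \tag{5}$$

The only result quoted in Section 2 is Bernstein's inequality for vectors.

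**Lemma 1.1** (Pinelis [14, Theorem 3.4]). *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. in a separable Hilbert space, with $\|\xi\|\le Q$ and $E\|\xi\|^2\le\sigma^2$. Then for $0<\delta<1$, with confidence $1-\delta$,*

$$\left\|\frac1m\sum_{i=1}^m\xi_i-E\xi\right\|\le\sigma\sqrt{\frac{2\log(2/\delta)}m}+\frac{4Q\log(2/\delta)}{3m}.$$

This is the usual Bernstein form of the Bennett bound in [14], applied to the increments $\xi_i-E\xi$, whose norms are at most $2Q$.

## 2 Convergence Analysis

Proposition 2.1 is the probabilistic step and Proposition 2.2 is the algebraic step. Theorem 2.1 follows by substituting the parameters. For $t>0$ and $0<\delta<1$, put

$$\varepsilon(t,\delta):=2\kappa\sqrt{\frac{\mathcal N(t)\log(2/\delta)}{mt}}+\frac{3\kappa^2\log(2/\delta)}{mt}.$$

**Proposition 2.1.** *Let $t>0$ and $0<\delta<1$. With confidence $1-\delta$, simultaneously for all $c\in\mathbb R$ and $h\in\mathcal H_K$,*

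$$\left\|(L_K+tI)^{-1/2}\{cS_{\mathbf x}^*\boldsymbol\eta+(L_K-S_{\mathbf x}^*S_{\mathbf x})h\}\right\|_K\le\sqrt t\,\varepsilon(t,\delta)\left(\frac{|c|M}\kappa+\|h\|_K\right). \tag{6}$$

*Proof.* For $(x,y)\in Z$ put $\eta=y-f_\rho(x)$ and $u_x=(L_K+tI)^{-1/2}K_x$. Define a rank-one operator $\xi:\mathbb R\oplus\mathcal H_K\to\mathcal H_K$ by

$$\xi(a,h)=\left(\frac{a\kappa\eta}M-h(x)\right)u_x.$$

Its Hilbert–Schmidt norm satisfies $\|\xi\|_{HS}^2\le\kappa^2(1+\eta^2/M^2)\|u_x\|_K^2$. Since $|\eta|\le2M$ and $E(\eta^2|x)\le M^2$,

$$\|\xi\|_{HS}\le\sqrt5\,\kappa^2/\sqrt t,\qquad E\|\xi\|_{HS}^2\le2\kappa^2\mathcal N(t).$$

As $4\sqrt5/3<3$, Lemma 1.1 gives $\|\frac1m\sum_i\xi_i-E\xi\|_{HS}\le\sqrt t\,\varepsilon(t,\delta)$ with confidence $1-\delta$. Because $E(\eta|x)=0$, the operator $\frac1m\sum_i\xi_i-E\xi$ maps $(cM/\kappa,h)$ to the vector on the left of (6). □

**Proposition 2.2.** *Suppose Assumption 1 holds, $0\le s\le\frac12$, and $t^{1-s}/\phi(t)$ is nondecreasing. Let $0<\lambda_1\le\kappa^2$ and $\varepsilon:=\varepsilon(\lambda_1,\delta)\le\frac12$. Then with confidence $1-\delta$,*

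$$\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K\le2\lambda_1^sV,\quad\text{where } V:=\frac{M\varepsilon}\kappa+R\phi(\lambda_1)+\lambda_2\lambda_1^{-3/2}M\|B^*B\|.$$

*Proof.* Put $h_{\mathbf z}=f_{\mathbf z,\lambda}-f_\rho$. The normal equation in (4) rearranges to

$$(L_K+\lambda_1I)h_{\mathbf z}=\{S_{\mathbf x}^*\boldsymbol\eta+(L_K-S_{\mathbf x}^*S_{\mathbf x})h_{\mathbf z}\}-\lambda_1\phi(L_K)g-\lambda_2B^*Bf_{\mathbf z,\lambda}. \tag{7}$$

Let $q\in\{0,s\}$. Both $\phi(t)$ and $t^{1-q}/\phi(t)$ are nondecreasing. Considering $t\le\lambda_1$ and $t>\lambda_1$ separately, we get on $[0,\kappa^2]$

$$\frac{t^q}{(t+\lambda_1)^{1/2}}\le\lambda_1^{q-1/2},\qquad\frac{\lambda_1t^q\phi(t)}{t+\lambda_1}\le\lambda_1^q\phi(\lambda_1),\qquad\frac{t^q}{t+\lambda_1}\le\lambda_1^{q-1}. \tag{8}$$

Apply $L_K^q(L_K+\lambda_1I)^{-1}$ to (7) and use these three bounds on the three terms, in order. With (6) for the first term and (4) for the last,

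$$\|L_K^qh_{\mathbf z}\|_K\le\lambda_1^q\left(V+\tfrac12\|h_{\mathbf z}\|_K\right).$$

The case $q=0$ gives $\|h_{\mathbf z}\|_K\le2V$. The case $q=s$ then gives the claim. □

**Theorem 2.1.** *Let $\rho\in\mathcal P_{\phi,b}$, $0\le s\le\frac12$, and let $t^{1-s}/\phi(t)$ be nondecreasing. With $\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t)$ on $[0,\kappa^2]$, choose*

$$\lambda_1=\Psi^{-1}(m^{-1/2})\in(0,1],\qquad\lambda_2=\lambda_1^{3/2}\phi(\lambda_1).$$

*Let $0<\delta<1$, and suppose that (3) holds or, more generally, that*

$$\varepsilon(\lambda_1,\delta)\le\tfrac12\quad\text{and}\quad m\lambda_1\ge1. \tag{9}$$

*Then with confidence $1-\delta$,*

$$\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K\le C_0\lambda_1^s\phi(\lambda_1)\log\left(\frac4\delta\right), \tag{10}$$

*where $C_0=6\kappa M+2(R+M\|B^*B\|)+4M\sqrt D$. For each $\delta$, condition (9) holds for all large $m$, uniformly over $\mathcal P_{\phi,b}$, and*

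$$\lim_{\tau\to\infty}\limsup_{m\to\infty}\sup_{\rho\in\mathcal P_{\phi,b}}\underset{\mathbf z\in Z^m}{Prob}\left\{\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K>\tau\lambda_1^s\phi(\lambda_1)\right\}=0. \tag{11}$$

*Proof.* Write $\ell=\log(2/\delta)>\log2$ and $\varepsilon=\varepsilon(\lambda_1,\delta)$. Since $\mathcal N(\lambda_1)\le\kappa^2/\lambda_1$ and $\lambda_1\le\kappa^2$, condition (3) gives $\varepsilon\le\frac1{4\sqrt\ell}+\frac3{64\ell}<\frac12$. So (3) implies (9).

The choice of $\lambda_1$ means that $\phi(\lambda_1)^2=\lambda_1^{-1/b}/(m\lambda_1)$. By (5) and $\lambda_1\le1$,

$$\frac{\mathcal N(\lambda_1)}{m\lambda_1}\le D\phi(\lambda_1)^2,\qquad\frac1{m\lambda_1}\le\phi(\lambda_1)^2. \tag{12}$$

Hence the quantity $V$ of Proposition 2.2 satisfies

$$2V\le\left\{4M\sqrt{D\ell}+\frac{6\kappa M\ell}{\sqrt{m\lambda_1}}+2(R+M\|B^*B\|)\right\}\phi(\lambda_1). \tag{13}$$

Each of $1,\sqrt\ell,\ell$ is at most $\log(4/\delta)$, so (10) follows.

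As $m\to\infty$ we have $\phi(\lambda_1)\to0$. By (12), condition (9) therefore holds eventually, uniformly in $\rho$. For $\tau>C_0\log4$, the choice $\delta=4e^{-\tau/C_0}$ bounds the upper limit in (11) by $4e^{-\tau/C_0}$. □

**Remark 2.1.** The proof uses $D$ only through the inequality $\mathcal N(\lambda_1)\le D\lambda_1^{-1/b}$. Whenever the effective dimension bound quoted in [5] is valid, in particular for $\beta\ge1$, we may take $D=\beta b/(b-1)$. Then $C_0\le C$ term by term, and (2) holds with its printed constant. The proof of Theorem 2.1 of [5] is thus complete.

**Remark 2.2.** Condition (9) is strictly weaker than (3). For $\phi(t)=t^r$ with $0<r<\frac{b-1}{2b}$ we have $\sqrt m\lambda_1\to0$, so (3) fails for every large $m$, while (9) holds.

**Remark 2.3.** The limit (11) does not even need Lemma 1.1. Chebyshev's inequality gives (6) with $\kappa\sqrt{2\mathcal N(t)/(mt\delta)}$ in place of $\varepsilon(t,\delta)$, and the same argument applies.

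**Remark 2.4.** The event in Proposition 2.1 does not involve $B$. So (10) remains true, with the realized value of $\|B^*B\|$, when $B$ depends on the data, as it does in manifold regularization.

## 3 Estimates for Every Sample Size

The conditions (3) and (9) tie $m$ to $\delta$. This section, which is not needed for Theorem 2.1, removes the tie. We use one more estimate of the noise. It combines the Gaussian integration behind self-normalized and quadratic form inequalities [15, 16] with the classical formula for an expected Gram determinant (see [17], and [18] for the related bound on the expected logarithm).

**Proposition 3.1.** *Under Assumption 2, for $t>0$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|(S_{\mathbf x}^*S_{\mathbf x}+tI)^{-1/2}S_{\mathbf x}^*\boldsymbol\eta\|_K^2\le\frac{M^2}m\left(bDt^{-1/b}+2\log\frac1\delta\right).$$

*Proof.* Let $G=\frac1{mt}(K(x_i,x_j))_{i,j=1}^m$ and $P=G(I+G)^{-1}$. The left side equals $\boldsymbol\eta^TP\boldsymbol\eta/m$. Given $\mathbf x$, the $\eta_i$ are independent and centered, and each ranges over an interval of length $2M$. Hoeffding's lemma gives $E_{\mathbf y}e^{v^T\boldsymbol\eta/M}\le e^{v^Tv/2}$ for $v\in\mathbb R^m$. With an independent standard Gaussian vector $w\in\mathbb R^m$,

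$$E_{\mathbf y}e^{\boldsymbol\eta^TP\boldsymbol\eta/(2M^2)}=E_wE_{\mathbf y}e^{w^TP^{1/2}\boldsymbol\eta/M}\le E_we^{w^TPw/2}=\det(I+G)^{1/2}.$$

Almost surely $K(x_i,x_j)=\sum_ne_n(x_i)e_n(x_j)$, and the $e_n$ are orthogonal in $\mathscr L^2_{\rho_X}$ with $\|e_n\|_\rho^2=t_n$. By the Cauchy–Binet formula,

$$E\det(K(x_i,x_j))_{i,j\le k}=\sum_{n_1<\dots<n_k}E\left[\det(e_{n_j}(x_i))_{i,j\le k}\right]^2=k!\sum_{n_1<\dots<n_k}t_{n_1}\cdots t_{n_k}.$$

Expand $\det(I+G)$ in principal minors of $G$ and use $\binom mkk!\le m^k$ and (5):

$$E\det(I+G)\le\prod_n\left(1+\frac{t_n}t\right)=\exp\int_t^\infty\frac{\mathcal N(u)}u\,du\le\exp(bDt^{-1/b}).$$

Jensen's inequality now gives $Ee^{\boldsymbol\eta^TP\boldsymbol\eta/(2M^2)}\le\exp(bDt^{-1/b}/2)$, and Markov's inequality finishes the proof. □

**Theorem 3.1.** *Take $\rho,s,\lambda_1,\lambda_2$ as in Theorem 2.1, but assume neither (3) nor (9). Put $\gamma=(bD+2)(2+27\kappa^2\phi(\kappa^2))$. Then for every $0<\delta<1$, with confidence $1-\delta$,*

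$$\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K\le\max\{1,\gamma\phi(\lambda_1)\}\,C_0\lambda_1^s\phi(\lambda_1)\log\left(\frac4\delta\right).$$

*The extra factor is at most $\max\{1,\gamma\phi(\kappa^2)\}$, and it equals $1$ for all $m$ beyond a threshold independent of $\delta$.*

*Proof.* Write $p=\phi(\lambda_1)$ and $\ell'=\log(4/\delta)$. If $\varepsilon(\lambda_1,\delta)\le\frac12$, the claim follows from Proposition 2.2 and (13), because $(m\lambda_1)^{-1/2}\le p\le\gamma p$.

Suppose $\varepsilon(\lambda_1,\delta)>\frac12$ and put $\theta=\kappa p\sqrt{(bD+2)\ell'}$. Since $\mathcal N$ is decreasing, (12) gives

$$\varepsilon(k\lambda_1,\delta/2)\le2\theta/\sqrt k+3\theta^2/k\qquad\text{for all real }k\ge1.$$

The case $k=1$ shows that $\theta>\frac16$. Take $k=36\theta^2$ and $\mu=k\lambda_1$, so that $\varepsilon(\mu,\delta/2)\le\frac12$. By (6) with $c=0$, with confidence $1-\delta/2$, every $h\in\mathcal H_K$ satisfies

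$$\langle(L_K-S_{\mathbf x}^*S_{\mathbf x})h,h\rangle_K\le\tfrac12\sqrt\mu\,\|h\|_K\|(L_K+\mu I)^{1/2}h\|_K\le\tfrac12\langle(L_K+\mu I)h,h\rangle_K.$$

With $A=S_{\mathbf x}^*S_{\mathbf x}+\lambda_1I$, this yields

$$L_K+\lambda_1I\le L_K+\mu I\le2(S_{\mathbf x}^*S_{\mathbf x}+\mu I)\le2kA.$$

The first bound in (8) and $\sqrt{2k}\le9\theta$ then give

$$\|L_K^sh_{\mathbf z}\|_K\le9\theta\lambda_1^{s-1/2}\|A^{1/2}h_{\mathbf z}\|_K.$$

By (4), $Ah_{\mathbf z}=S_{\mathbf x}^*\boldsymbol\eta-\lambda_1f_\rho-\lambda_2B^*Bf_{\mathbf z,\lambda}$. Apply $(\lambda_1A)^{-1/2}$ and use Proposition 3.1. With confidence $1-\delta/2$,

$$\lambda_1^{-1/2}\|A^{1/2}h_{\mathbf z}\|_K\le Mp\sqrt{(bD+2)\ell'}+R\phi(\kappa^2)+M\|B^*B\|p.$$

Combine the last two estimates, using $p\le\phi(\kappa^2)$ and, in the last two terms, $9\theta\le54\theta^2$. With confidence $1-\delta$,

$$\|L_K^sh_{\mathbf z}\|_K\le(bD+2)\left\{9\kappa M+54\kappa^2\phi(\kappa^2)(R+M\|B^*B\|)\right\}\lambda_1^sp^2\ell'\le\gamma C_0\lambda_1^sp^2\ell'.\qquad\square$$

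**Corollary 3.1.** *Let $\rho\in\mathcal P_{\phi,b}$ with $\phi(t)=t^r$, where $0\le s\le\frac12$ and $0<r\le1-s$. Choose $\lambda_1=m^{-\frac b{2br+b+1}}$ and $\lambda_2=\lambda_1^{r+3/2}$. There is $m_0=m_0(\kappa,\beta,b,r)$ such that for all $m\ge m_0$ and all $0<\delta<1$, with confidence $1-\delta$,*

$$\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K\le C_0\,m^{-\frac{b(r+s)}{2br+b+1}}\log\left(\frac4\delta\right).$$

## 4 Examples

Our statements depart from a literal reading of (2) in two places: the constant may grow for small samples, and it contains $\beta^{1/b}$ in place of $\beta$. The following examples show that (2) needs a correction in both.

Let $X=[0,1]\times\{-1,1\}^{\mathbb N}$ and

$$K((u,\omega),(u',\omega'))=\beta uu'\sum_{n\ge1}n^{-2}\omega_n\omega_n'.$$

Let $y,\omega_1,\omega_2,\dots$ be independent uniform signs, independent of $u$, and let $B=0$. Then $f_\rho=0$, $M=1$, $\kappa^2=\beta\pi^2/6$, $e_n=\sqrt\beta\,u\omega_n/n$ and $t_n=\beta E(u^2)n^{-2}$, so $b=2$.

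**Example 4.1 (small samples).** Take $\beta=R=m=1$ and $s=\frac12$. For $0<a<1$, let $u$ be uniform on $\{\sqrt a,1\}$ and $\phi(t)=a^{-5/4}\sqrt t$. Then $\lambda_1=a$, and the right side of (2) is $Ca^{-1/4}\log(4/\delta)$ with $C$ independent of $a$. With probability $\frac12$ the sample point has $u=\sqrt a$, and then

$$\|f_{\mathbf z,\lambda}\|_\rho=\frac{\|K_{x_1}\|_\rho}{K(x_1,x_1)+a}\ge\frac{\sqrt{a/2}}{3a}\ge\frac{a^{-1/2}}5.$$

So (2) fails for $\delta=\frac14$ and small $a$. No constant independent of $\phi$ works for all sample sizes.

**Example 4.2 (small $\beta$).** Take $u\equiv1$, $s=0$, $\phi(t)=t$ and $R=\sqrt\beta$, and let $m\to\infty$. Put $v=(L_K+\lambda_1I)^{-1}S_{\mathbf x}^*\mathbf y$. By (7) and (6) with $c=0$, we have $\|h_{\mathbf z}-v\|_K\le\varepsilon(\lambda_1,\delta)\|h_{\mathbf z}\|_K$ with confidence $1-\delta$, and $\varepsilon(\lambda_1,\delta)\to0$ for each $\delta$. Moreover,

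$$\|v\|_K^2=\sum_nw_n\zeta_n^2,\qquad w_n=\frac{t_n}{(t_n+\lambda_1)^2}\le\frac1{4\lambda_1},\qquad\zeta_n=\frac1m\sum_{i=1}^my_i\omega_{i,n}.$$

The $\zeta_n$ are independent, with $E\zeta_n^2=1/m$ and $\operatorname{Var}(\zeta_n^2)\le2/m^2$. Comparison with an integral gives $\sum_nw_n\sim\frac\pi4\sqrt\beta\,\lambda_1^{-3/2}$. Hence the variance of $\|v\|_K^2$ divided by its squared mean is $O(\sqrt{\lambda_1})$. Since $\phi(\lambda_1)^2=\lambda_1^{-3/2}/m$, it follows that

$$\frac{\|f_{\mathbf z,\lambda}-f_\rho\|_K}{\phi(\lambda_1)}\longrightarrow\frac{\sqrt\pi}2\beta^{1/4}\quad\text{in probability}.$$

But $C=O(\sqrt\beta)$ as $\beta\to0$. For small fixed $\beta$ and $\delta=\frac12$, the bound (2) therefore fails for all large $m$. The constant $C_0$ has the correct order $\beta^{1/4}$.

## 5 Conclusion

The optimal rates of multi-penalty regularization follow from the concentration estimate (6) and the identity (7). This argument covers the full range of source conditions and norms in Theorem 2.1 of [5], lowers the constant, and allows a data-dependent second penalty. One further noise estimate gives the same rate, with the same factor $\log(4/\delta)$, for every admissible sample size and every confidence level.
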